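# Quantum fault tolerance against erasures with constant space and time overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several qubit platforms are designed so that their faults are mostly erasures, whose locations are known. We ask what this knowledge does to the asymptotic cost of fault tolerance. In our model, each operation is erased independently with a small constant probability, there are no other faults, connectivity is all-to-all, and polynomial-time classical control is noiseless and free. We show that every Clifford+$\mathsf T$ circuit of width $W$ and depth $T$ can be simulated in this model with $O(W+\log^8(T/\delta))$ qubits and depth $O(T+\log(W/\delta))$. The simulation aborts with probability at most $\delta$ and is otherwise exact. Both overheads are therefore constant when $W\ge\log^8(T/\delta)$ and $T\ge\log(W/\delta)$, whatever the wiring of the circuit. Earlier protocols for general circuits, which also tolerate faults at unknown locations, pay a logarithmic factor. The proof adapts the exchange step of the Small-Set-Peeling decoder (Krishna, Pattison, 2026) to state preparation, and gives a constant-depth way to address an arbitrary set of logical qubits.

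## 1 Introduction

An *erasure* is a fault that announces its location. A code of distance $D$ corrects $D-1$ erasures but only about half as many errors, and erasures can be corrected by solving linear equations. These advantages have led to proposals for neutral-atom and superconducting qubits whose faults are mostly erasures [WKPT22, KHV+23]. Krishna and Pattison [KP26] recently showed that quantum expander codes recover from erasures up to their design distance in linear time.

These results improve thresholds, decoding radii and decoding times. They leave open whether erasures change how the cost of a fault-tolerant *computation* scales. For faults at unknown locations, the space overhead can be constant [Got14, FGL18], and the accompanying time overhead has been brought down to logarithmic [NP25, HL26]. Nguyen and Pattison conjecture that this is essentially optimal in their model [NP25]. In their protocol the logarithm comes from the wiring of the circuit: a block must hold many logical qubits, and each of them may need a different gate with a different partner. A better decoder does not remove this obstacle.

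**Our main result is that, when every fault is an erasure and classical control is free, all sufficiently wide and deep circuits can be made fault tolerant with constant overhead in both space and time.** We point out three features of the result.

1. **Arbitrary circuits.** The circuit need not be geometrically local, have a repeated structure, or be run in many copies.
2. **No distillation and no routing network.** Each attempt at a logical gate uses one physical copy of that gate, applied to unencoded qubits. The codes need no transversal non-Clifford gate.
3. **Arbitrary addressing.** In the same model, any subset of $W$ logical qubits held in constant-rate blocks can be measured in constant depth with $O(W)$ physical qubits, without disturbing the other logical qubits.

### 1.1 Our Result

A noiseless classical *controller* chooses each layer of physical operations. Every operation, including idling, is erased independently with probability $p$, and the controller is told which ones were. Section 3.1 gives the details.

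**Theorem 1.** *There is a constant $p_0>0$ such that the following holds for erasure noise of rate $p<p_0$, with all-to-all connectivity and free polynomial-time classical control. For $0<\delta\le1/2$, every Clifford+$\mathsf T$ circuit of width $W$ and depth $T$, with classical input and output, can be simulated with*

$$O\big(W+\log^8(T/\delta)\big)\ \text{qubits in depth}\ O\big(T+\log(W/\delta)\big).$$

*The simulation aborts with probability at most $\delta$. Conditioned on not aborting, its output has exactly the right distribution.*

**Corollary 2.** *In the same model, if $W\ge\log^8(T/\delta)$ and $T\ge\log(W/\delta)$, then $O(W)$ qubits and depth $O(T)$ suffice.*

For example, this covers all depths from logarithmic to polynomial in $W$, with $\delta=1/\mathrm{poly}(W)$.

**Scope.** The proof uses both idealizations in the model. A single undetected fault on an unencoded gate would become a logical error, and the controller performs global computations between layers. The theorem therefore does not refute the conjecture of [NP25], whose model has undetected faults and charges for classical time. It does show that a proof of that conjecture has to use one of these two features. We have not optimized any constants.

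### 1.2 Related work

**Overhead of fault tolerance.** Gottesman [Got14] obtained constant space overhead with free classical computation, and Fawzi, Grospellier and Leverrier [FGL18] realized his scheme with quantum expander codes. The time overhead then fell to quasi-polylogarithmic [YK24], polylogarithmic [TKY24], nearly logarithmic [NP25] and logarithmic [HL26]. These protocols handle more general noise than ours. We know of no better published bound for general circuits under erasure noise, even with free classical computation.

Bharti, Haug and Tanggara [BHT26] show that constant overhead is impossible at fixed width, even for a memory under erasure noise (see also [BHKT26]). This is consistent with Corollary 2, where the width grows with $T/\delta$. Krishna and Zémor [KZ25] prove a tradeoff between rate, distance and the depth of encoded gates, in a setting without free global classical control.

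**Constant-overhead gadgets.** Bergamaschi and Liu [BL24] prepare code states in constant depth by coupling many blocks. Golowich, Chang and Zhu [GCZ25] obtain state preparation, targeted Clifford gates and a class of logical permutations with constant overhead, using polynomial-time classical computation. Xu et al. [XZB+25] perform error correction, code switching and addressable Clifford gates on batches of blocks that all undergo the same operation. Golowich and Guruswami [GG26] move bare qubits into and out of products of Spielman-type codes [Spi96], with constant overhead and a small constant error per qubit.

Our Lemmas 14, 16 and 18 are erasure counterparts of batched preparation, batched code switching and ejection, and the ideas behind those gadgets belong to these works. We prove the versions we need in full. The new ingredients are the preparation of a *different, arbitrary* addressing pattern for every block (Lemma 17), and its use to cancel failed gates before they reach the data (Lemma 19).

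**Other techniques.** We use gate teleportation [GC99], error correction by teleportation [Kni05], and offline preparation of gates with heralded failure [KLM01]. Cluster counting follows [KP13, Got14]. Tabulating all patterns of logarithmic length is the Four Russians method [ADKF70]. The final delay argument is of a kind familiar from asynchronous computation [BS88].

## 2 Technical Overview

### 2.1 Blocks & the addressing problem

We call the logical qubits of a code block its *slots*. For a CSS code, a transversal CNOT or measurement acts identically on all slots. Blocks of any quantum LDPC code can also be prepared in large batches at constant cost per qubit.

The difficulty in preparation is that an erased syndrome bit may hide an error of large weight. We resolve it with the central idea of Small-Set-Peeling [KP26]: a decoder may add locations to the erasure, provided that it removes more than it adds.

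This gives reliable operations that treat all slots of a block alike. A layer of a general circuit treats every slot differently.

### 2.2 Masks & retries

Two vignettes explain how we close this gap.

**Vignette #1.** Unencoded qubits can be wired arbitrarily. Prepare encoded Bell pairs, and unencode one half of each. Acting on the bare halves turns the encoded halves into resource states for teleporting any desired layer of gates. A small constant fraction of these states are spoiled, but *we know which ones*.

Suppose we can reset exactly the spoiled states to Bell pairs. A Bell pair teleports the identity. Teleporting the data then applies the successful gates and leaves the other wires unchanged, so the failed gates can be tried again. A gate waits only for its own predecessors, and this keeps the total slowdown constant, up to an additive logarithm.

**Vignette #2.** To reset a set $U$ of slots, it suffices to have *masks*: blocks that hold $|0\rangle$ on $U$ and $|+\rangle$ elsewhere, or the reverse. Every block needs its own mask, which is known only at run time.

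Arrange the logical qubits of several blocks in a matrix, one block per row. A *transposition* re-encodes this matrix with one block per column. If each row is entirely $|0\rangle$ or entirely $|+\rangle$, transposing produces many copies of a single mask. If the new blocks have at most $\frac14\log W$ slots, there are at most $W^{1/4}$ possible masks, and we can afford to produce all of them in bulk. We then select the short masks that we need, place them side by side, and transpose back. This yields long blocks with arbitrary masks.

> **Algorithm 1: Retry (informal).** Repeat until all gates have been executed:
> 1. Use bare qubits to prepare a resource state for each gate whose predecessors have been executed.
> 2. Use masks to replace the spoiled and unused resource states by Bell pairs.
> 3. Teleport the data through the result.

## 3 Background & Definitions

Logarithms are to base 2. Linear algebra is over $\mathbb F_2$, and we identify a vector with its support. "Bounded" means bounded by an absolute constant.

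### 3.1 Circuits with erasures

The elementary operations are preparation of $|0\rangle$ or $|+\rangle$, the gates $\mathsf H,\mathsf S,\mathsf T$ and CNOT, the Pauli gates including the identity, and destructive measurement of $X$ or $Z$. Qubits may be reset and reused. In each time step, the controller assigns every qubit in use to one operation, called a *location*. Any two qubits may be paired. Between steps, the controller may compute for polynomial time, and this does not count toward the depth.

Each location is *erased* independently with probability $p$. Its qubits are then replaced by maximally mixed ones, or its outcome by a random bit. The controller learns the erased locations at the end of the step. Equivalently, an erased location is the ideal operation together with an unknown, uniformly random Pauli error. Our correctness statements hold for every fixed value of these Pauli errors.

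### 3.2 Dilute sets

**Definition 3.** A random set $F$ is *dilute* if $\Pr[S\subseteq F]\le q^{|S|}$ for all sets $S$, where $q$ depends only on $p$ and tends to $0$ as $p\to0$.

In particular, $q$ does not depend on any code or circuit size. Only finitely many functions $q(p)$ arise below. A *cluster* of a set of vertices in a graph is a connected component of the subgraph it induces.

**Fact 4.** *Let $F$ and $F'$ be dilute with parameter $q$. They need not be independent.*

1. *$F\cup F'$ is dilute.*
2. *The neighborhood of $F$ in a graph of bounded degree $\Delta$ is dilute.*
3. *In such a graph, a given vertex lies in a cluster of $F$ of size at least $s$ with probability at most $(\Delta^2q)^s$, for every integer $s\ge1$.*

*Proof.* For (1), one of the two sets must contain at least half of $S$. This has probability at most $2\cdot 2^{|S|}q^{|S|/2}\le(4\sqrt q)^{|S|}$ for nonempty $S$.

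For (2), choose a neighbor in $F$ for each element of $S$. There are at most $\Delta^{|S|}$ choices, each with at least $|S|/\Delta$ distinct vertices. The parameter is thus at most $\Delta q^{1/\Delta}$.

For (3), a connected set of size $s$ containing the vertex is traced by a walk of length $2(s-1)$ from it. So there are at most $\Delta^{2s}$ such sets. ∎

We will often use the following consequence. Suppose a constant-depth Clifford circuit has erasures, and its input has Pauli errors on a known dilute set. Then the errors on its output qubits and measurement outcomes lie in a known dilute set, namely the union of the forward light cones.

### 3.3 Expander graphs

We write $\Gamma(S)$ for the neighborhood of $S$. A *unique neighbor* of $S$ is a vertex adjacent to exactly one element of $S$. Fix $\Delta_V=32$ and $\Delta_C=256$. The following is the standard expansion property of random biregular graphs, applied to both sides [RU08, Chapter 8].

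**Fact 5.** *There is $\alpha\in(0,1)$ such that, for every sufficiently large multiple $m$ of $8$, there is a $(\Delta_V,\Delta_C)$-biregular graph $G_m$ on $V\sqcup C$, with $|V|=m$ and $|C|=m/8$, with the following property. Every set $S$ of at most $\alpha m$ vertices on one side satisfies $|\Gamma(S)|\ge\frac{15}{16}\Delta|S|$, where $\Delta$ is the degree on that side.*

By counting edges, such a set has at least $\frac78\Delta|S|$ unique neighbors.

**Definition 6.** A bipartite graph on $A\sqcup B$ is *$r$-peelable from $A$* if every nonempty $S\subseteq A$ with $|S|\le r$ contains a vertex for which more than half of its neighbors are unique neighbors of $S$.

**Lemma 7.** *$G_m$ is $\alpha m$-peelable from $V$. There is also a set $P_0\subseteq V$ with $|P_0|\le m/2$ such that the subgraph on $C\sqcup P_0$ is $\alpha m$-peelable from $C$.*

*Proof.* The first claim follows by averaging.

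The Beck–Fiala theorem [BF81] states that a set system in which every point lies in at most $t$ sets has a two-coloring of discrepancy less than $2t$. Apply it to the sets $\Gamma(c)$, with $2t=2\Delta_V=\Delta_C/4$, and let $P_0$ be the smaller color class. Every $c$ then has more than $3\Delta_C/8$ neighbors in $P_0$. If $S\subseteq C$ is nonempty and $|S|\le\alpha m$, some $c\in S$ has at most $\Delta_C/8$ non-unique neighbors. This is less than half of its neighbors in $P_0$. ∎

### 3.4 Quantum codes

All our codes are CSS codes whose check matrices $H_X,H_Z$ have bounded row and column weights and no zero rows. In the notation $[[N,K,D]]$, the number $D$ is a design distance. That is, every vector of weight less than $D$ in $\ker H_X$ is in the row space of $H_Z$, and likewise with $X$ and $Z$ exchanged. Two qubits of a block are *adjacent* if they share a check.

We write $|\bar0\rangle$ and $|\bar+\rangle$ for the code states with all slots in $|0\rangle$ and $|+\rangle$. Blocks *hold* a logical state with *envelope* $\mathcal L$ if their physical state is its encoding, up to an unknown Pauli error supported in the known set $\mathcal L$.

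A *standard form* is a partition $I\sqcup J_X\sqcup J_Z$ of the qubits, together with a basis of logical operators $X^{x_j},Z^{z_j}$ for $j\in I$, such that

$$j\in x_j\subseteq\{j\}\cup J_X,\qquad j\in z_j\subseteq\{j\}\cup J_Z.$$

Every CSS code has one, by Gaussian elimination [Got97, Section 4.1]. We always label slots by a fixed standard form.

**Fact 8.** *In the absence of noise, the following hold.*

1. *Measuring $J_X$ in the $X$ basis and $J_Z$ in the $Z$ basis leaves slot $j$ on physical qubit $j$. It carries a Pauli operator determined by the parities of the outcomes on $x_j\setminus\{j\}$ and $z_j\setminus\{j\}$.*
2. *The code has an encoder of constant depth on $O(N)$ qubits. It uses only preparations, CNOTs, measurements and a final outcome-dependent Pauli correction.*

*Proof.* To encode, place the input on $I$, put $J_X$ in $|+\rangle$ and $J_Z$ in $|0\rangle$, and measure all checks. Then apply a Pauli operator that has the observed syndrome and commutes with the chosen logical operators.

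Every measurement and correction in either procedure commutes with all $X^{x_j}$ and $Z^{z_j}$. So it does not disturb the $K$-qubit subsystem they define. When the qubits of $J_X$ and $J_Z$ are in $X$ and $Z$ eigenstates respectively, these operators act as $X_j$ and $Z_j$, with signs given by the stated parities. ∎

### 3.5 The short code & the long code

From here on, $W$ is larger than a suitable constant.

**The short code.** There are CSS LDPC codes with constant rate and constant relative distance whose consecutive lengths have bounded ratio [PK22, LZ22]. Choose one with

$$K_{\rm s}\le\tfrac14\log W,\qquad N_{\rm s},\,K_{\rm s},\,D_{\rm s}=\Theta(\log W).$$

**The long code.** Let $n=64^\Lambda$ be the largest power of $64$ with $n^2\le\sqrt W$. Define a classical code whose bits form layers $V_0,\dots,V_\Lambda$, with $|V_\ell|=n/8^\ell$. For $1\le\ell\le\Lambda$, a set $C_\ell$ of $|V_\ell|$ checks imposes

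$$y_\ell=M_\ell\,y_{\ell-1}.$$

Here $y_\ell$ is the word on $V_\ell$, and $M_\ell$ is the biadjacency matrix of $G_{|V_{\ell-1}|}$. These checks are linearly independent, and a codeword is determined by an arbitrary choice of $y_0$. For $j\in V_0$, let $c_j$ be the codeword with $y_0=\{j\}$. Then $|c_j\cap V_\ell|\le\Delta_V^\ell$.

Put $V_*=\bigsqcup V_\ell$ and $C_*=\bigsqcup C_\ell$. The long code is the hypergraph product [TZ14] of this classical code with itself. Its qubits are $(V_*\times V_*)\sqcup(C_*\times C_*)$. For each $v\in V_*$ and $c\in C_*$, it has

- an $X$ check on $(\{v\}\times\Gamma(c))\sqcup(\Gamma(v)\times\{c\})$, and
- a $Z$ check on $(\Gamma(c)\times\{v\})\sqcup(\{c\}\times\Gamma(v))$.

**Lemma 9.** *The long code has $K_{\rm L}=n^2=\Theta(\sqrt W)$ slots, length at most $2n^2$, and design distance $D_{\rm L}=\lceil\alpha\sqrt n\,\rceil=\Theta(W^{1/8})$.*

*Proof.* The length is at most $(8n/7)^2+(n/7)^2$. For a classical code with independent checks, the product has the square of its dimension and the same distance [TZ14].

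Consider a nonzero classical codeword, so that $y_0\ne0$. If $|y_\ell|>\alpha|V_\ell|$ for some $\ell$, its weight exceeds $\alpha\sqrt n$. Otherwise, counting unique neighbors gives $|y_\ell|\ge8|y_{\ell-1}|$ for every $\ell\ge1$. Hence $|y_\Lambda|\ge8^\Lambda=\sqrt n$. ∎

Give the elements of $V_\ell$ and $C_\ell$ *level* $\ell$. The *height* of a qubit $(a,b)$ is the level of $b$ minus the level of $a$. The heights of adjacent qubits differ by at most $2$.

We use the standard form in which $I=V_0\times V_0$, the set $J_Z$ consists of the qubits of positive height, $J_X$ is the rest, and

$$z_{(i,j)}=\{i\}\times c_j,\qquad x_{(i,j)}=c_i\times\{j\}.$$

Apart from $(i,j)$, the qubits of $z_{(i,j)}$ have positive height and those of $x_{(i,j)}$ have negative height. Each of these sets has at most $\Delta_V^h$ qubits of absolute height $h$.

## 4 Retry & its analysis

We now prove the following formal version of Theorem 1.

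**Theorem 10.** *There is $p_0>0$ such that the following holds in the model of Section 3.1, for all $p<p_0$ and $0<\delta\le1/2$. Consider a circuit that applies $T\ge1$ layers of gates from $\{\mathsf H,\mathsf S,\mathsf T,\mathrm{CNOT}\}$ to a computational basis state of $W$ qubits, and then measures every qubit in the $Z$ basis. There is a protocol of width $O(W+\log^8(T/\delta))$ and depth $O(T+\log(W/\delta))$ that aborts with probability at most $\delta$. Conditioned on not aborting, it samples exactly from the output distribution of the circuit. The implied constants are absolute. The controller runs in polynomial time, given codes and graphs that depend only on $W$, $T$ and $\delta$.*

Sections 4.1–4.3 construct the operations that treat all slots alike. Sections 4.4–4.6 construct transposition, masks and ejection. Section 4.7 analyzes one round of Retry, and Section 4.8 completes the proof.

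Several procedures raise an *alarm* when a known set has a large cluster. Envelopes and alarms always depend only on which locations were erased. Envelopes remain defined when an alarm is raised, although they may then fail to contain the error. We therefore never condition on the absence of alarms when bounding probabilities.

### 4.1 Peeling with exchanges

Fix a bipartite graph on $A\sqcup B$ and a matrix $M$ with $N$ columns. We consider the system

$$\tau_b=\sum_{a\in\Gamma(b)}\sigma_a+Mf_b\qquad(b\in B),\tag{1}$$

in which the $\tau_b$ are known and the $\sigma_a$ and $f_b$ are unknown. The goal is to recover each $\sigma_a$ up to the syndrome of an error on a small known set. The next lemma adapts the exchange step of [KP26] to this task.

**Lemma 11.** *Suppose the graph is $r$-peelable from $A$. Suppose that $\sigma_a=0$ outside a known set $S$ with $|S|\le r$, and that $f_b\subseteq F_b$ for known sets $F_b\subseteq[N]$. Then for $a\in S$ we can compute vectors $\hat\sigma_a$ and sets $L_a\subseteq\bigcup_bF_b$ such that*

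$$\hat\sigma_a=\sigma_a+Me_a\ \text{ for some }e_a\subseteq L_a,\qquad\sum_{a\in S}|L_a|\le\sum_b|F_b|.$$

*The sets $L_a$ depend only on $S$ and the $F_b$.*

*Proof.* We remove the elements of $S$ one at a time, breaking ties in a fixed order. We maintain (1) for all $b\in\Gamma(S)$, with the sum restricted to $S$. Let $\Phi=\sum_{b\in\Gamma(S)}|F_b|$.

Choose $a\in S$ with $t$ unique and $t'<t$ non-unique neighbors. Among its unique neighbors, choose $b$ with $|F_b|$ smallest. Then $\tau_b=\sigma_a+Mf_b$, so we set $\hat\sigma_a=\tau_b$ and $L_a=F_b$. For each non-unique neighbor $b'$ of $a$, update

$$\tau_{b'}\gets\tau_{b'}+\tau_b,\qquad F_{b'}\gets F_{b'}\cup F_b.$$

Now remove $a$ from $S$. The equations still hold, with $f_{b'}+f_b$ in place of $f_{b'}$.

The $t$ unique neighbors leave $\Gamma(S)$, which lowers $\Phi$ by at least $t|F_b|$. The updates raise it by at most $t'|F_b|$. Thus $\Phi$ falls by at least $|L_a|$. Summing over the steps proves the bound. ∎

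The scalar unknowns of (1) are indexed by pairs $(a,i)$, with $i$ a row of $M$, and pairs $(b,u)$, with $u$ a column. Call two unknowns adjacent if they occur in a common scalar equation.

**Lemma 12.** *Suppose the graph has bounded degree and is $D$-peelable from $A$, and $M$ has bounded row and column weights. Suppose the nonzero unknowns lie in a known dilute set $\mathcal F$. Raise an alarm if $\mathcal F$ has a cluster of size at least $D$.*

*There is a dilute set $\mathcal L\subseteq A\times[N]$, determined by $\mathcal F$, with the following property. If there is no alarm, we can compute $\hat\sigma_a=\sigma_a+Me_a$ for all $a\in A$, where $(e_a)_a$ is supported in $\mathcal L$.*

*Proof.* Each scalar equation meets at most one cluster of $\mathcal F$. So the restriction of the unknowns to a cluster $\gamma$ satisfies a system of the form (1) with a known left-hand side.

For each cluster with $|\gamma|<D$, apply Lemma 11 to this system. Take $S$ to be the set of $a\in A$ that occur in $\gamma$, and $F_b=\{u:(b,u)\in\gamma\}$. This gives a set $\mathcal L^\gamma=\{(a,u):u\in L_a\}$ with $|\mathcal L^\gamma|\le|\gamma|$. Add up the estimates from the clusters and put $\mathcal L=\bigcup_\gamma\mathcal L^\gamma$. It remains to show that $\mathcal L$ is dilute.

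Say that a connected set of unknowns is *near* $(a,u)$ if it contains some $(a,i)$ and some $(b,u)$. If $(a,u)\in\mathcal L^\gamma$, then $\gamma$ is near $(a,u)$. The second coordinates of adjacent unknowns are within distance $2$ in the Tanner graph of $M$. For a connected set of size $s$, the row $i$ is therefore within distance $2s$ of $u$. Choosing $i$ and then the connected set shows that at most $\kappa^s$ sets of size $s$ are near $(a,u)$, for a constant $\kappa$.

Suppose $Y\subseteq\mathcal L$. Let each $y\in Y$ choose a cluster $\gamma$ with $y\in\mathcal L^\gamma$, and label each chosen cluster by one point that chose it. The chosen clusters are disjoint subsets of $\mathcal F$. They have distinct labels, each is near its label, and their total size is at least $|Y|$. A union bound over all such labeled families gives, for small $q$,

$$\Pr[Y\subseteq\mathcal L]\le q^{|Y|/2}\Big(1+\sum_{s\ge1}\kappa^sq^{s/2}\Big)^{|Y|}\le(2\sqrt q)^{|Y|}.\qquad∎$$

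### 4.2 Measuring & preparing blocks

**Lemma 13 (Readout).** *Measure all qubits of a block in the $X$ basis, or all in the $Z$ basis. Let $\mathcal L$ be the envelope, including the erased measurements. Raise an alarm if $\mathcal L$ has a cluster of size at least $D$. If there is no alarm, the controller obtains the correct logical outcome for every slot.*

*Proof.* In the $X$ basis, the outcome is $y+e$ with $y\in\ker H_X$ and $e\subseteq\mathcal L$. Solve for $e'\subseteq\mathcal L$ with $H_Xe'=H_Xe$. Each check meets at most one cluster, so the restriction of $e+e'$ to each cluster lies in $\ker H_X$. It has weight less than $D$, so it lies in the row space of $H_Z$ and is orthogonal to every $x_j$. Hence $x_j\cdot(y+e+e')=x_j\cdot y$. The $Z$ basis is symmetric. ∎

**Lemma 14 (Preparation).** *Let $m$ be as in Fact 5, with $\alpha m\ge D$. A constant-depth procedure on $O(mN)$ qubits prepares at least $3m/8$ blocks holding $|\bar0\rangle$ with a dilute envelope, unless it raises an alarm. Each alarm is the event that a dilute set in a bounded-degree graph on $O(mN)$ vertices has a cluster of size at least $D$. The same holds for $|\bar+\rangle$.*

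*Proof.* Use one block for each vertex of $G_m$. Enlarge the set $P_0$ of Lemma 7 to a set $P\subseteq V$ whose columns span the column space of the $C\times V$ biadjacency matrix. At most $m/8$ vertices need to be added, so $|V\setminus P|\ge3m/8$.

*Stage 1.* For $v\in V$, prepare $|0\rangle^{\otimes N}$ and measure each $X$ check once, using an ancilla. Without noise, the resulting state is $Z^\xi|\bar0\rangle$, where $H_X\xi$ is the outcome. With noise, the outcome is reliable outside a known dilute set. Find $\xi'$ whose syndrome agrees with the reliable outcomes, and apply $Z^{\xi'}$.

Up to a Pauli error on a known dilute set, the blocks are now in states $Z^{\xi_v}|\bar0\rangle$. The vectors $\xi_v$ may have large weight, but the syndromes $\sigma_v=H_X\xi_v$ are jointly supported in a known dilute set. In the same way, with $X$ and $Z$ exchanged, put each block $c\in C$ in a state $X^{\xi_c}|\bar+\rangle$.

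*Stage 2.* For every edge $(c,v)$, apply a transversal CNOT from block $c$ to block $v$. Measure the blocks of $C$ in the $X$ basis and those of $P$ in the $Z$ basis. Call the outcomes $t_c$ and $t_v$. Since $Z$ errors pass from target to control and $X$ errors pass from control to target,

$$H_Xt_c=\sum_{v\in\Gamma(c)}H_X\xi_v+H_Xf_c\quad(c\in C),$$

$$H_Zt_v=\sum_{c\in\Gamma(v)}H_Z\xi_c+H_Zf_v\quad(v\in P_0).$$

Here the vectors $f$ are supported in a known dilute set.

By Lemma 7, Lemma 12 applies to both systems. From the first we obtain $H_X(\xi_v+e_v)$, with $(e_v)_v$ supported in a known dilute set. Choose any $\hat\xi_v$ with this syndrome. The operator $Z^z$ fixes $|\bar0\rangle$ for every $z\in\ker H_X$, so

$$Z^{\xi_v}|\bar0\rangle=Z^{\hat\xi_v}Z^{e_v}|\bar0\rangle.$$

The second system gives the corresponding identity for the blocks of $C$. Thus the state after Stage 1 was a product of states $|\bar0\rangle$ and $|\bar+\rangle$ with a dilute envelope, up to a Pauli operator that is now known. The controller propagates this operator through Stage 2 and adjusts the outcomes accordingly. It then decodes the blocks of $P$ by Lemma 13.

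In each slot, the logical state after the CNOTs is proportional to

$$\sum_{y\in\mathbb F_2^C}|y\rangle\otimes\bigotimes_{v\in V}\Big|\sum_{c\in\Gamma(v)}y_c\Big\rangle.$$

The columns of $P$ span, so the values on $P$ determine those on $V\setminus P$. The remaining blocks are therefore in a known logical basis state. One layer of Pauli gates turns them into $|\bar0\rangle$. To prepare $|\bar+\rangle$, exchange $X$ and $Z$ throughout. ∎

### 4.3 Cycles

The protocol runs in *cycles* of a fixed constant depth. Each cycle involves short and long blocks with $O(W)$ qubits in total, and has three parts.

1. **Supply.** Prepare fresh blocks $|\bar0\rangle$ and $|\bar+\rangle$ of each code that is needed, using Lemma 14 with $m=\Theta(W/N)$. For both codes, $\alpha m\ge D$ when $W$ is large.
2. **Refresh.** Teleport every existing block. To do so, form an encoded Bell pair from two fresh blocks, measure the old block and the first half transversally in the Bell basis, decode by Lemma 13, and correct the second half.
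3. **Action.** Apply operations that were chosen before the cycle began. A block may be kept, discarded, measured by Lemma 13, given any logical Pauli operator, or paired in a transversal CNOT with a block of the same code. Fresh blocks may be added.

Sections 4.4 and 4.6 add two further actions, both of which consume the blocks they act on. The first raises an alarm when a dilute set in a bounded-degree graph has a cluster of size at least $D_{\rm s}$. The second raises none. We call an alarm *short* or *long* according to whether its size limit is $D_{\rm s}$ or $D_{\rm L}$.

**Lemma 15.** *A cycle uses $O(W)$ qubits. For sufficiently small $p$, the following hold.*

1. *Each of the operations listed above acts exactly on the logical state, unless it or a preparation that it uses raises an alarm.*
2. *Conditioned on all earlier cycles, the envelopes after the refresh and at the end of the cycle are dilute.*
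3. *Conditioned on everything before the previous cycle, a long alarm has probability $O(W2^{-D_{\rm L}})$ and a short alarm has probability $O(W^{-2})$.*

*Proof.* Item (1) follows from Lemmas 13 and 14.

For (2), the output of a refresh never interacts physically with the old block. Its envelope is the light cone of the envelopes of the fresh blocks and of the erasures in the current cycle. In particular, the parameter $q$ does not grow from cycle to cycle.

For (3), the measurements in the refresh involve the envelope left by the previous cycle and dilute sets from the current one. Every block is refreshed in the same way, so their union is dilute under the stated conditioning. All other alarms involve only the current cycle. By Fact 4, an alarm with limit $D$ has probability $O(W)(\Delta^2q)^D$. Since $D_{\rm s}=\Omega(\log W)$, a sufficiently small constant $p$ gives both $\Delta^2q\le1/2$ and $(\Delta^2q)^{D_{\rm s}}\le W^{-3}$. ∎

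Consider a constant-depth circuit made of preparations, CNOTs, measurements and outcome-dependent Pauli corrections. Replacing each wire by a block runs an independent copy of that circuit in every slot, in $O(1)$ cycles. The corrections may differ between slots, because arbitrary logical Pauli operators are allowed. We call this running the circuit *across blocks*.

### 4.4 Transposition

Let $\mathcal H$ and $\mathcal H'$ be the short and long codes, in either order. Primes denote the parameters and operators of $\mathcal H'$.

**Lemma 16.** *Using $O(1)$ cycles on blocks with $O(NN')$ qubits in total, we can convert $K'$ blocks of $\mathcal H$ into $K$ blocks of $\mathcal H'$. If there is no alarm, slot $j$ of input block $i$ is moved exactly to slot $i$ of output block $j$.*

*Proof.* Run the encoder of $\mathcal H'$ from Fact 8 across the input blocks. This gives $N'$ blocks of $\mathcal H$, which we view as the rows of an $N'\times N$ array.

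Separately, prepare $K$ pairs of blocks of $\mathcal H'$, each pair holding a Bell state in every slot. Run the encoder of $\mathcal H$ across the $K$ first halves. This gives $N$ blocks of $\mathcal H'$, which we view as the columns of a second $N'\times N$ array.

Each array encodes $K'K$ qubits indexed by pairs $(i,j)$. In both arrays, the logical operators of qubit $(i,j)$ are

$$X^{x_i'\otimes x_j}\quad\text{and}\quad Z^{z_i'\otimes z_j}.$$

Qubit $(i,j)$ of the second array forms a Bell pair with slot $i$ of the $j$-th second half.

The new action measures the two arrays in the Bell basis, entry by entry. Without noise, let $y$ be the matrix of $XX$ outcomes. The logical $XX$ outcomes are $(x_i'\otimes x_j)\cdot y$, and similarly for $ZZ$. These logical observables are products of the measured ones, so we may imagine measuring them first. That teleports the input to the second halves and leaves the two arrays in a pure state. The rest of the measurement then has no effect on the output.

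It remains to recover the logical outcomes from $y+e$, where $e$ lies in a known dilute set $\mathcal L$. Each row of $H_X'\otimes H_X$ is a product of row checks of the first array, and also a product of column checks of the second. Hence $(H_X'\otimes H_X)y=0$.

Call two entries adjacent if they share a row of $H_X'\otimes H_X$ or of $H_Z'\otimes H_Z$. This graph has bounded degree. Raise an alarm if $\mathcal L$ has a cluster of size at least $\min(D,D')=D_{\rm s}$. Otherwise, find $e'\subseteq\mathcal L$ with the same syndrome as $e$ under $H_X'\otimes H_X$.

Let $d$ be the restriction of $e+e'$ to one cluster. It has zero syndrome and lies in a rectangle $S'\times S$ with $|S'|<D'$ and $|S|<D$. Restricting the two matrices to these columns gives

$$d\in\ker\big(H_X'|_{S'}\otimes H_X|_S\big)=\ker(H_X'|_{S'})\otimes\mathbb F_2^S+\mathbb F_2^{S'}\otimes\ker(H_X|_S).$$

By the definition of distance, $\ker(H_X'|_{S'})$ is orthogonal to every $x_i'$, and $\ker(H_X|_S)$ is orthogonal to every $x_j$. So $d$ is orthogonal to every $x_i'\otimes x_j$, and $y+e+e'$ gives the correct logical outcomes. The $ZZ$ outcomes are decoded in the same way. A logical Pauli correction completes the teleportation. ∎

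### 4.5 Masks

Assume that $K_{\rm s}K_{\rm L}$ divides $W$. This can be arranged after choosing the codes by adding idle wires, which at most doubles $W$. A *register* is a list of $W/K_{\rm L}$ long blocks, whose slots we index by $[W]$. For a set $U$ of slots, the *mask* $|U\rangle$ is the logical state that is $|0\rangle$ on $U$ and $|+\rangle$ elsewhere.

**Lemma 17.** *Given any $U\subseteq[W]$, we can prepare a register holding $|U\rangle$ in $O(1)$ cycles with $O(W)$ qubits, unless an alarm is raised.*

*Proof.* Divide the blocks of the desired register into groups of $K_{\rm s}$. For each group and each $i\in[K_{\rm L}]$, record the *pattern*

$$\pi=\{j\in[K_{\rm s}]:\ \text{slot $i$ of block $j$ of the group belongs to }U\}.$$

Let $n_\pi$ be the number of times that $\pi$ is recorded. Then $\sum_\pi n_\pi=W/K_{\rm s}$.

To produce a pattern $\pi$, take $K_{\rm s}$ long blocks, with block $j$ in $|\bar0\rangle$ if $j\in\pi$ and in $|\bar+\rangle$ otherwise. Transposing them gives $K_{\rm L}$ short blocks, each holding $|\pi\rangle$. Do this $\lceil n_\pi/K_{\rm L}\rceil$ times for every $\pi$, all in parallel. The number of qubits used is

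$$O(K_{\rm s}K_{\rm L})\sum_\pi\Big\lceil\frac{n_\pi}{K_{\rm L}}\Big\rceil=O\big(W+2^{K_{\rm s}}K_{\rm s}K_{\rm L}\big)=O\big(W+W^{3/4}\log W\big)=O(W).$$

For each group and each $i$, select a different short block holding the recorded pattern. This is only a relabeling, since connectivity is all-to-all. Discard the unused blocks. Finally, transpose the $K_{\rm L}$ short blocks of each group, in the order of $i$. The resulting long blocks hold $|U\rangle$. ∎

### 4.6 Ejection

The second additional action turns the slots of a long block into bare qubits.

**Lemma 18.** *In one cycle, the slots of a long block can be moved to $K_{\rm L}$ bare qubits. If the cycle raises no long alarm, this is exact except for unknown Pauli errors on a known set of* lost *slots. Conditioned on all earlier cycles, each slot is lost with probability at most $\eta(p)$, where $\eta(p)\to0$ as $p\to0$, uniformly in $W$.*

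*Proof.* After the refresh, measure $J_Z$ in the $Z$ basis and $J_X$ in the $X$ basis. Let $\mathcal L$ be the envelope, including the erased measurements.

Without noise, the outcomes on $J_Z$ satisfy every $Z$ check contained in $J_Z$. Let $e\subseteq\mathcal L\cap J_Z$ be the error on these outcomes. Find $e'\subseteq\mathcal L\cap J_Z$ with the same values on those checks, and add it to the outcomes. Treat $J_X$ in the same way. Then apply the Pauli corrections of Fact 8 to the qubits of $I$.

Declare a slot $j\in I$ lost in either of two cases:

- qubit $j$ is in $\mathcal L$ or is erased during this action;
- some qubit of $x_j\cup z_j$ of absolute height $h\ge1$ lies in a cluster of $\mathcal L$ of size at least $h/2$.

Suppose $j$ is not lost. Let $\gamma$ be a cluster that meets $z_j$, at a qubit of height $h\ge1$. Then $|\gamma|<h/2$. Every qubit that shares a check with $\gamma$ has height at least $h-2|\gamma|>0$. So every $Z$ check that meets $\gamma$ is contained in $J_Z$, and the restriction of $e+e'$ to $\gamma$ lies in $\ker H_Z$.

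This restriction has weight less than $\Lambda/2$, which is less than $D_{\rm L}$ for large $W$. It is therefore orthogonal to $z_j$. Summing over clusters shows that the parity on $z_j\setminus\{j\}$ is correct. The same argument with negative heights applies to $x_j$. Thus slot $j$ carries no error.

By Fact 4 and the count at the end of Section 3.5, the probability of losing $j$ is at most

$$q+O(p)+2\sum_{h\ge1}\Delta_V^h(\Delta^2q)^{h/2}.$$

This tends to $0$ with $p$. ∎

### 4.7 Analyzing a single round

Fill the idle wires of the given circuit with identity gates. After each layer, insert a layer of single-qubit *correction gates*. A correction gate is the identity, except that one following a $\mathsf T$ gate may be set to $\mathsf S$ at run time. The new circuit has $2T$ layers and at most $2WT$ gates.

A gate is *ready* if it has not been executed and all its predecessors have. Ready gates act on disjoint wires. The state of the computation is held in a data register. Write $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$.

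> **Algorithm 2: One round of Retry.**
> 1. Prepare four registers $\mathsf{in},\mathsf a,\mathsf b,\mathsf{out}$, holding $|\Phi\rangle$ on $(\mathsf{in}_w,\mathsf a_w)$ and on $(\mathsf b_w,\mathsf{out}_w)$ for each wire $w$. In the next cycle, eject $\mathsf a$ and $\mathsf b$.
> 2. Apply each ready gate physically to the corresponding qubits of $\mathsf a$. Measure each bare pair $(\mathsf a_w,\mathsf b_w)$ in the Bell basis, and apply the teleportation correction to $\mathsf{out}_w$.
> 3. Call a ready gate *successful* if, on each of its wires, neither ejected slot was lost and no later location of the two bare qubits was erased. Let $U$ be the set of wires that belong to no successful gate.
> 4. Prepare registers holding $|U\rangle$ and $|[W]\setminus U\rangle$.
> 5. Use them to reset $(\mathsf{in}_w,\mathsf{out}_w)$ to $|\Phi\rangle$ for every $w\in U$.
> 6. Measure the data and $\mathsf{in}$ in the logical Bell basis, and correct $\mathsf{out}$. Make $\mathsf{out}$ the new data register, and mark the successful gates as executed.
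>
> On a long alarm, abort. On a short alarm, discard everything except the data and end the round.

Blocks that are waiting, including the data, are refreshed in every cycle. The proof below specifies steps 5 and 6.

**Lemma 19.** *A round has constant depth and uses $O(W)$ qubits. For sufficiently small $p$ and large $W$, the following hold.*

1. *Unless the round aborts, it applies exactly the gates that it marks as executed, and the identity on all other wires. The one exception is that a $\mathsf T$ gate may be applied as $\mathsf T^\dagger$, in which case its correction gate is set to $\mathsf S$.*
2. *Conditioned on all earlier rounds, the probability that the round does not abort and leaves a given ready gate unexecuted is at most $1/36$.*

*Proof.* The resource bounds follow from Lemmas 15, 17 and 18.

Short blocks occur only in step 4, which does not touch the data. A short alarm therefore leaves the data unchanged. Assume now that there is no alarm.

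Fix the Pauli errors and the measurement outcomes. After step 2, the logical state of $\mathsf{in}$ and $\mathsf{out}$ is a tensor product, with one factor for each ready gate and one for each remaining wire. The factor of a successful gate $g$ is $(I\otimes g)|\Phi\rangle$, where $|\Phi\rangle$ stands for two Bell pairs if $g$ is a CNOT.

*Step 5.* Apply transversal CNOTs from $\mathsf{in}$ and from $\mathsf{out}$ into the register holding $|U\rangle$, and measure that register in the $Z$ basis. For $w\in U$, the target starts in $|0\rangle$, so this measures $ZZ$ on $(\mathsf{in}_w,\mathsf{out}_w)$. For $w\notin U$, the target is $|+\rangle$ and the CNOTs act trivially.

Next, apply transversal CNOTs from the register holding $|[W]\setminus U\rangle$ into $\mathsf{in}$ and $\mathsf{out}$, and measure it in the $X$ basis. This measures $XX$ for $w\in U$ and acts trivially elsewhere. Each pair with $w\in U$ is now in a known Bell state, which a logical Pauli operator turns into $|\Phi\rangle$.

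*Step 6.* Teleportation applies a known Pauli operator on the wires of $U$, which we undo. On the wires of a successful gate $g$, it applies $gQ$ for a known Pauli operator $Q$. If $g$ is a Clifford gate, we apply the Pauli operator $gQg^\dagger$. If $g=\mathsf T$, then $\mathsf TQ=Q\mathsf T^{\pm1}$ up to a phase, and the sign is known. We apply $Q$, and set the correction gate to $\mathsf S$ if the sign is negative. Since $\mathsf S\mathsf T^\dagger=\mathsf T$, the circuit as a whole is unchanged. This proves (1).

For (2), a gate involves at most four ejected slots and $O(1)$ bare locations. Step 4 takes $O(1)$ cycles, none of which is the first cycle of the round. By Lemmas 15 and 18, the probability in question is at most

$$4\eta(p)+O(p)+O(W^{-2})\le\tfrac1{36}.\qquad∎$$

### 4.8 Proof of Theorem 10

Add idle wires so that $W\ge C_0\log^8(T/\delta)$, for a large constant $C_0$. Choose the codes and pad as in Section 4.5. Prepare the data register in the input basis state, and run

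$$R=4T+\lceil\log(4WT/\delta)\rceil$$

rounds. Abort if some gate remains unexecuted. Otherwise, measure the data in the $Z$ basis and output the result. A long alarm at any time also causes an abort.

#### 4.8.1 Correctness

Measurement outcomes affect only the choice of Pauli corrections and of correction gates. The grouping of qubits into locations, the envelopes, the alarms and the set of executed gates depend only on which locations were erased. We may therefore sample the whole erasure pattern first, and it alone determines whether the protocol aborts.

Fix a pattern that causes no abort, and fix the Pauli errors on it. By Lemma 19, the data register finally holds the output state of the circuit. By Lemma 13, it is measured correctly. So the output has exactly the required distribution.

#### 4.8.2 Probability of aborting

There are $O(R)$ cycles, and $R=O(WT/\delta)$. By Lemma 15, the probability of a long alarm is at most

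$$O(W^2T/\delta)\cdot2^{-\Omega(W^{1/8})}.$$

This is at most $\delta/2$ when $C_0$ is large.

Now suppose that all $R$ rounds end without an abort and some gate remains. Then some gate $g_{R+1}$ is ready after round $R$. For $t=R,\dots,1$, define a gate $g_t$ that was ready at the start of round $t$, as follows.

- If $g_{t+1}$ was already ready at the start of round $t$, put $g_t=g_{t+1}$. It was not executed in that round, and we call $t$ a *stall*.
- Otherwise, an immediate predecessor of $g_{t+1}$ was executed in round $t$. Let $g_t$ be such a predecessor.

The second case moves to an earlier layer, so it occurs fewer than $2T$ times. Hence there are at least $R-2T\ge R/2$ stalls.

A gate has at most two immediate predecessors, so there are at most $2WT\cdot3^R$ possible sequences. Fix one of them. Each of its stalls requires a specified ready gate to remain unexecuted in a specified round, and these rounds are distinct. By Lemma 19(2) and successive conditioning, the sequence occurs with probability at most $36^{-R/2}$. The total probability is at most

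$$2WT\cdot3^R\cdot6^{-R}=2WT\cdot2^{-R}\le\delta/2.$$

#### 4.8.3 Space & time complexity

The protocol has depth $O(R)$ and uses $O(W)$ qubits, which are reused between cycles. In terms of the original width, this is depth $O(T+\log(W/\delta))$ and width $O(W+\log^8(T/\delta))$.

The controller finds clusters, solves linear systems, runs the procedure of Lemma 11, sorts patterns and tracks the ready gates. All of this takes polynomial time. We imposed finitely many upper bounds on $p$, none depending on $W$, $T$ or $\delta$, and we let $p_0$ be their minimum. This proves Theorem 10, and with it Theorem 1 and Corollary 2. ∎

## References

[ADKF70] V. Arlazarov, E. Dinic, M. Kronrod, I. Faradžev. On economical construction of the transitive closure of a directed graph. *Soviet Math. Dokl.* 11, 1970.

[BF81] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.

[BHKT26] K. Bharti, T. Haug, D. Khu, A. Tanggara. Single-shot error correction at optimal spacetime cost. arXiv:2610.03684.

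[BHT26] K. Bharti, T. Haug, A. Tanggara. Fault-tolerant quantum computation cannot be achieved with constant spacetime overhead. arXiv:2608.26272.

[BL24] T. Bergamaschi, Y. Liu. On fault tolerant single-shot logical state preparation and robust long-range entanglement. arXiv:2410.04405.

[BS88] P. Berman, J. Simon. Investigations of fault-tolerant networks of computers. STOC 1988.

[FGL18] O. Fawzi, A. Grospellier, A. Leverrier. Constant overhead quantum fault-tolerance with quantum expander codes. FOCS 2018.

[GC99] D. Gottesman, I. Chuang. Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. *Nature* 402, 1999.

[GCZ25] L. Golowich, K. Chang, G. Zhu. Constant-overhead addressable gates via single-shot code switching. arXiv:2510.06760.

[GG26] L. Golowich, V. Guruswami. Constant-overhead injection into quantum codes. arXiv:2609.39345.

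[Got97] D. Gottesman. *Stabilizer codes and quantum error correction.* PhD thesis, Caltech, 1997.

[Got14] D. Gottesman. Fault-tolerant quantum computation with constant overhead. *Quantum Inf. Comput.* 14, 2014.

[HL26] Z. Han, Z.-W. Liu. Purely-logarithmic-time- and constant-space-overhead fault-tolerant quantum computation. arXiv:2609.28461.

[KHV+23] A. Kubica et al. Erasure qubits: overcoming the $T_1$ limit in superconducting circuits. *Phys. Rev. X* 13, 2023.

[KLM01] E. Knill, R. Laflamme, G. Milburn. A scheme for efficient quantum computation with linear optics. *Nature* 409, 2001.

[Kni05] E. Knill. Scalable quantum computing in the presence of large detected-error rates. *Phys. Rev. A* 71, 2005.

[KP13] A. Kovalev, L. Pryadko. Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. *Phys. Rev. A* 87, 2013.

[KP26] A. Krishna, C. A. Pattison. Linear-time erasure recovery for quantum expander codes. arXiv:2611.06818.

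[KZ25] A. Krishna, G. Zémor. Tradeoffs on the volume of fault-tolerant circuits. Preprint, 2025.

[LZ22] A. Leverrier, G. Zémor. Quantum Tanner codes. FOCS 2022.

[NP25] Q. T. Nguyen, C. A. Pattison. Quantum fault tolerance with constant-space and logarithmic-time overheads. STOC 2025; arXiv:2411.03632.

[PK22] P. Panteleev, G. Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. STOC 2022.

[RU08] T. Richardson, R. Urbanke. *Modern Coding Theory.* Cambridge University Press, 2008.

[Spi96] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory* 42, 1996.

[TKY24] S. Tamiya, M. Koashi, H. Yamasaki. Polylog-time- and constant-space-overhead fault-tolerant quantum computation with quantum low-density parity-check codes. arXiv:2411.03683.

[TZ14] J.-P. Tillich, G. Zémor. Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength. *IEEE Trans. Inf. Theory* 60, 2014.

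[WKPT22] Y. Wu, S. Kolkowitz, S. Puri, J. Thompson. Erasure conversion for fault-tolerant quantum computing in alkaline earth Rydberg atom arrays. *Nat. Commun.* 13, 2022.

[XZB+25] Q. Xu et al. Batched high-rate logical operations for quantum LDPC codes. Preprint, 2025.

[YK24] H. Yamasaki, M. Koashi. Time-efficient constant-space-overhead fault-tolerant quantum computation. *Nat. Phys.* 20, 2024.
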